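# Sabotage-Proof Combinatorial Online Prediction: The Optimal Regret Exponent for Additive Utilities Is 4/7

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly selects a panel of at most $m$ out of $k$ forecasters and observes only the panel's total utility. The forecasters see the panel before they report, treat different rounds as independent, and may care about being selected in any future round. We determine the regret cost of keeping them truthful. For fixed $k>m\ge2$, additive utility and any bounded strictly proper loss, the minimax regret is $\tilde\Theta(T^{4/7})$, whereas $O(\sqrt T)$ is attainable with honest or myopic forecasters. The upper bound is achieved by an exactly incentive-compatible algorithm whose regret and running time are polynomial in $\binom km$. The lower bound holds even if lying may raise a selection probability by a small constant times $1/\log T$. When an unknown monotone submodular term is added to the utility, the optimal exponent becomes $2/3$. All bounds concern ordinary regret, with no approximation factor.

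## 1 Introduction

In combinatorial online prediction, a learner chooses a panel of experts for each of $T$ binary events and competes with the best fixed panel. The paper *No-Regret and Incentive-Compatible Combinatorial Online Prediction*, cited below as [COP], studies this problem with strategic experts and full bandit feedback. It states an $O(T^{3/4})$ bound on the $1/2$-regret when each expert cares only about the next round. It leaves open the design of algorithms for long-term planners.

With aggregate feedback, long-term planners have a manipulation that does not arise when only one expert is selected. An expert who knows her teammates can lie on one particular panel, and the learner cannot tell which member caused the poor score. By making that panel look bad, she steers the learner toward comparisons that favor her later. We call a learner *sabotage-proof* if truthful reporting remains optimal for experts who see the panel and plan ahead.

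This paper finds the optimal regret of sabotage-proof learning, up to logarithmic factors, for fixed $k>m\ge2$ and any bounded strictly proper loss. As in earlier work on long-term planners, the experts' beliefs are independent across rounds.

- **Algorithm.** For additive utility, we construct an exactly sabotage-proof learner with regret $O(N^{5/7}T^{4/7}\log T)$, where $N=\binom km$.
- **Lower bound.** For the same utility, every sabotage-proof learner has regret $\Omega(T^{4/7}/\log^{8/7}T)$.
- **Submodular utilities.** If the utility also contains an unknown monotone submodular term, the optimal regret is $\tilde\Theta(T^{2/3})$.

The exponent $4/7$ balances two kinds of evidence. Testing an expert alone is expensive, but nobody else can distort the result. Testing a nearly optimal panel is cheap, but letting its score guide further exploration invites sabotage. Our algorithm uses the expensive tests to decide which cheap tests to run. The lower bound shows that no learner has a better exponent.

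The lower bounds require that experts see the panel before reporting, and they make no claim about $1/2$-regret. The upper bounds hold whether or not the experts see the panel.

## 2 Related Works

Roughgarden & Schrijvers (2017) introduced online prediction with selfish experts. Freeman et al. (2020) tied incentives to selection probabilities and defined incentive compatibility for forward-looking experts. For myopic experts and $m=1$, their bandit algorithm has regret $O(T^{2/3})$. Mortazavi et al. (2024) showed that this rate is tight for that algorithm, and Zimmert & Marinov (2024) obtained $O(\sqrt T)$ with a different update. Sadeghi & Fazel (2023) treated panels under full information, and our additive utility is their modular utility.

The closest work on long-term planners is Komiyama et al. (2025). For $m=1$ and beliefs that are independent across rounds, they give a strictly truthful bandit mechanism with regret $\tilde O(k^{1/3}T^{2/3})$. They suggest that truthful mechanisms cannot improve this exponent. Our upper bound has a smaller exponent and includes $m=1$, although our lower bound does not. We know of no published lower bound above $\sqrt T$ that applies to all incentive-compatible learners in this line of work.

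For honest experts, $O(\sqrt T)$ regret follows by treating panels as arms (Auer et al., 2002). Nikolaou & Terzi (2026) obtain this rate efficiently for the $(1-1/e)$-regret of submodular utilities. In pay-per-click auctions, where agents misreport bids, truthfulness can force regret $T^{2/3}$ (Devanur & Kakade, 2009; Babaioff et al., 2014).

We borrow several tools. Turning scores into lotteries comes from Witkowski et al. (2023). Separating exploration from exploitation comes from the auction papers and Komiyama et al. (2025). Our exploration distribution is the log-barrier, or inverse-gap, distribution (Abe & Long, 1999; Foster et al., 2016). The incentive proof uses a Lindeberg-type comparison.

Table 1: Dependence on $T$ under bandit feedback, for fixed $k$ and $m$.

| | Panel size | Experts | Utility | Regret |
|---|---|---|---|---|
| Zimmert & Marinov | $m=1$ | Myopic | One loss | $O(\sqrt T)$ |
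| Komiyama et al. | $m=1$ | Long-term | One loss | $\tilde O(T^{2/3})$ |
| [COP] | $m\ge1$ | Myopic | Submodular | $O(T^{3/4})$, factor $1/2$ |
| Section 5 | $m\ge2$ | Long-term, see the panel | Additive | $\tilde\Theta(T^{4/7})$ |
| Section 6 | $m\ge2$ | Long-term, see the panel | Additive plus submodular | $\tilde\Theta(T^{2/3})$ |

## 3 Preliminaries

Let $1\le m<k$ and $T\ge2$. In round $t$, expert $i$ holds a belief $b_{t,i}\in[0,1]$ about an outcome $r_t\in\{0,1\}$. The learner announces a panel $S_t\subseteq[k]$ with $|S_t|\le m$. Its members simultaneously submit reports $p_{t,i}$, and the panel earns
$$f_t(S_t)=\frac1m\sum_{i\in S_t}\bigl(1-\ell(p_{t,i},r_t)\bigr).\tag{1}$$
Selection precedes reporting, as in the bandit protocol of Komiyama et al. (2025). In [COP] the reports come first, which amounts to allowing only reports that do not depend on $S_t$.

**Definition 3.1.** A loss $\ell:[0,1]\times\{0,1\}\to[0,1]$ is *proper* if, for every $b$, the report $p=b$ minimizes $\mathbb E_{r\sim\mathrm{Bern}(b)}\,\ell(p,r)$. It is *strictly proper* if this minimizer is always unique.

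**Learning Objectives.** For beliefs and outcomes fixed in advance, and truthful reports, the regret is
$$\max_{|S|\le m}\sum_{t=1}^Tf_t(S)-\mathbb E\sum_{t=1}^Tf_t(S_t).$$

To define incentives, let $p_{t,j}(S)$ be the report that expert $j$ would submit on panel $S$. A *model* of expert $i$ is a distribution of the tuples $\bigl(r_t,(p_{t,j}(\cdot))_{j\ne i}\bigr)$, $t\in[T]$, with $\Pr(r_t=1)=b_{t,i}$. The tuples are independent of one another and of the learner's coins. A *strategy* of expert $i$ chooses each report, possibly at random, from her beliefs, the past and the current panel.

**Definition 3.2.** A learner is *$\zeta$-sabotage-proof* if, for every expert $i$, model, strategy and round $s$,
$$\Pr(i\in S_s\mid i\text{ is truthful})\ \ge\ \Pr(i\in S_s\mid i\text{ follows the strategy})-\zeta .$$
It is *sabotage-proof* if this holds with $\zeta=0$.

Planning ahead is essential to our lower bound. Two copies of Exp3 run on alternate rounds have regret $O(\sqrt T)$, and no report affects the next round's selection.

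**Full Bandit Feedback.** The learner observes only the number $f_t(S_t)$. Our lower bounds also allow it to observe $r_t$.

## 4 Algorithm for Full Bandit Feedback

Let $\mathcal P$ be the set of the $N=\binom km$ panels of size $m$. Set
$$\gamma=N^{5/7}T^{-3/7},\quad \rho=N^{-3/7}T^{-1/7},\quad G=N^{1/7}T^{5/7},\quad \eta=N^{-5/7}T^{-4/7},\quad \kappa=6\rho .$$
We assume $T\ge6^7N^{5/3}$. For smaller $T$ the learner plays one fixed panel, which is sabotage-proof and has regret at most $T\le216N^{5/7}T^{4/7}$.

---

**Algorithm 1: Audition, Probe, Exploit**

Initialize the coarse scores $C\in\mathbb R^{\mathcal P}$ and the fine scores $F\in\mathbb R^{\mathcal P}$ to zero. For $t=1,\dots,T$:

1. Set $z_t(S)=G/(\nu-C(S))$, where $\nu>\max C$ is chosen so that $\sum_Sz_t(S)=1$.
2. Set $\pi_t(S)=\rho z_t(S)+\gamma/N$, and let $x_t(S)\propto\exp\bigl(\eta(F(S)+\kappa C(S))\bigr)$.
3. Take exactly one of the following actions.
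   - *Audition* expert $i$, with probability $\gamma/k$ for each $i$: play $S_t=\{i\}$.
   - *Probe* panel $S$, with probability $\pi_t(S)$ for each $S\in\mathcal P$: play $S_t=S$.
   - *Exploit*, with probability $1-2\gamma-\rho$: play $S_t\sim x_t$.
4. Observe $f_t(S_t)$ and draw $B_t\sim\mathrm{Bern}(f_t(S_t))$.
5. After an audition of $i$, add $kB_t/\gamma$ to $C(S)$ for every $S\ni i$. After a probe of $S$, add $B_t/\pi_t(S)$ to $F(S)$.

---

### 4.1 Two Levels of Exploration

Both $C(S)$ and $F(S)$ are unbiased estimates of the cumulative utility of $S$. The coarse scores have error of order $G$, which is too large for the final choice. They are accurate enough to concentrate the probes on nearly optimal panels. The learner can therefore afford about $T^{6/7}$ probes while making only about $T^{4/7}$ auditions.

### 4.2 The Coarse Bonus and Incentive Compatibility

Probes never affect later exploration. A successful probe raises the score of one panel, which helps all its members.

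Auditions do affect exploration. An expert who fails her audition changes the probing rates, and hence the noise in every fine score. That change could benefit her. The bonus $\kappa C$ outweighs any such benefit, because the importance weights $1/\pi_t(S)$ are Lipschitz in $C$. This Lipschitz property is the reason for using the log-barrier distribution.

## 5 Analysis for Full Bandit Feedback

**Theorem 5.1.** *For the utility (1) and $1\le m<k$, Algorithm 1 has regret $O(N^{5/7}T^{4/7}\log T)$.*

**Theorem 5.2.** *For the utility (1) and every proper loss, Algorithm 1 is sabotage-proof.*

The proof works from every state of the algorithm, so it also gives the next-round condition in Definition 3.2 of [COP].

For the lower bound, let $g=\mathbb E_{r\sim\mathrm{Bern}(1/2)}[\ell(1/2,r)-\ell(r,r)]$. This is positive for every strictly proper loss and equals $1/4$ for the quadratic loss.

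**Theorem 5.3.** *Let $k>m\ge2$, let $\ell$ be strictly proper, and let $\zeta\le1/(16\log_2T)$. For the utility (1), every $\zeta$-sabotage-proof learner has worst-case regret at least*
$$\frac{c\,g\,T^{4/7}}{m^{11/7}\log^{8/7}T}-1,$$
*where $c>0$ is an absolute constant.*

The complete proofs are in Appendices A and B. We describe the lower bound informally here.

*Proof Sketch.* Consider three experts competing for two seats, and a learner with regret $R$. Expert 2 differs from expert 3 by $\pm\delta$, where $\delta\approx R/T$, so the learner must find the sign.

In a *low* environment, the panel $\{2,3\}$ is always inferior by $\Delta$. In a *high* environment, it is the best panel during some window and inferior afterwards. Either member can make the high environment resemble the low one by lying only on $\{2,3\}$. Undersized panels could expose the difference. However, the learner can afford only $O(R)$ of them, which is too few when $\Delta\approx R^{-1/2}$.

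Sabotage-proofness thus makes both experts essentially no worse off in the high environment. After the window they share a single seat, so their selection probabilities must nearly agree across the two environments.

During the high window, the learner can afford only about $R/\Delta$ comparisons between experts 2 and 3. If $R/\Delta\ll\delta^{-2}$, that window has little influence on its later choice. The same must then hold in the low environment. A dyadic decomposition covers the whole past by logarithmically many windows, so the learner never finds the sign. Hence $R^{3/2}\gtrsim T^2/R^2$, up to logarithms. $\square$

## 6 Strategic Experts Problem under Submodular Utilities

Auditions work because singleton values determine an additive utility. Now consider
$$f_t(S)=\frac13\Bigl(h_t(S)+\frac1m\sum_{i\in S}\bigl(1-\ell(p_{t,i},r_t)\bigr)\Bigr),\tag{2}$$
where $h_t:2^{[k]}\to[0,2]$ is an unknown monotone submodular function that does not depend on the reports. These utilities are monotone, submodular, and affine with negative slope in each member's loss, as [COP] assumes. The adversary also chooses $h_t$, and $h_t$ is included in the round-$t$ tuple of an expert's model.

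**Theorem 6.1.** *For the utilities (2) and every proper loss, some sabotage-proof learner has regret at most $3(N\log N)^{1/3}T^{2/3}$. Under the assumptions of Theorem 5.3 on $k,m,\ell,\zeta$, every $\zeta$-sabotage-proof learner has worst-case regret at least $c\,g\,m^{-5/3}T^{2/3}/\log T-1$.*

The proof is in Appendix C. The high and low environments can now agree on all panels but one, so $\Delta$ no longer needs to shrink with $T$.

## 7 Conclusion

For fixed $k>m\ge2$ and bounded strictly proper losses, sabotage-proof learning from full bandit feedback has regret exponent $4/7$ for additive utility and $2/3$ for the submodular class (2).

Two questions remain open. The first is whether the exponent $4/7$ can be attained with polynomial dependence on $k$ and $m$. The second is the optimal exponent when experts care only about their total number of selections, since our lower bound uses incentives over windows of many different lengths.

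## A Proofs for Algorithm 1

Write $R_0=N^{5/7}T^{4/7}$ and $\Lambda=N/\gamma$. The parameters satisfy
$$\gamma T=\rho NG=\frac1\eta=\frac{\eta TN}{\rho}=R_0,\qquad G^2=\Lambda T,\qquad \eta\Lambda=\frac{\eta T}{\rho G}=\rho,\qquad \frac1{\eta G}=N\rho.$$
The assumption on $T$ gives $\rho\le1/6$, $\gamma\le1/216$ and $N\le T$. Hence $\kappa\le1$ and $2\gamma+\rho\le1/2$.

Let $C_t,F_t$ be the scores at the start of round $t$, and let $M_t=F_t+\kappa C_t$. Because $k\le N$ and $\pi_t(S)\ge\gamma/N$, every score increment lies in $[0,\Lambda]$.

### A.1 Proof of Theorem 5.1

We use two standard inequalities for arbitrary gain vectors $y_t\in\mathbb R^{\mathcal P}$ (Shalev-Shwartz, 2012).

- **Exponential weights.** If $x_t\propto\exp(\eta\sum_{\tau<t}y_\tau)$ and $0\le\eta y_t\le1$, then for every $S^*$,
$$\sum_t\bigl(y_t(S^*)-\langle x_t,y_t\rangle\bigr)\le\frac{\log N}\eta+\eta\sum_t\sum_Sx_t(S)y_t(S)^2.$$
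- **Follow the regularized leader.** Suppose $\Psi$ is $G$-strongly convex in the $\ell_1$ norm, and $z_t$ maximizes $\langle z,\sum_{\tau<t}y_\tau\rangle-\Psi(z)$ over the simplex. Then for every $z^\circ$,
$$\sum_t\langle z^\circ-z_t,y_t\rangle\le\Psi(z^\circ)-\min\Psi+\frac1G\sum_t\|y_t\|_\infty^2.$$

Let $S^*\in\mathcal P$ be an optimal panel. Put $\mathrm{Reg}(z)=\mathbb E\sum_t\bigl(f_t(S^*)-\langle z_t,f_t\rangle\bigr)$, and define $\mathrm{Reg}(x)$ in the same way. The regret of the algorithm is at most
$$2\gamma T+\rho\,\mathrm{Reg}(z)+(1-2\gamma-\rho)\,\mathrm{Reg}(x).\tag{3}$$

Let $\hat c_t$ and $\hat f_t$ be the increments of $C$ and $F$ in round $t$. At most one of them is nonzero. Conditionally on the past, both have mean $f_t$, and
$$\mathbb E\,\hat c_t(S)^2\le\Lambda,\qquad \mathbb E\|\hat c_t\|_\infty^2\le\frac{k^2}\gamma\le N\Lambda,\qquad \mathbb E\,\hat f_t(S)^2\le\frac1{\pi_t(S)}\le\Lambda.$$

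**The probing distribution.** By the optimality conditions, $z_t$ is the regularized leader for the gains $\hat c_t$ and $\Psi(z)=-G\sum_S\log z(S)$. This regularizer is $G$-strongly convex, since
$$\sum_S\frac{v(S)^2}{z(S)^2}\ge\sum_S\frac{v(S)^2}{z(S)}\ge\|v\|_1^2.$$
Let $z^\circ$ put weight $1-1/T$ on $S^*$ and spread the remaining weight uniformly over $\mathcal P$. Then
$$\mathrm{Reg}(z)\le1+GN\log T+\frac{TN\Lambda}G=1+NG(1+\log T).$$
Thus $\rho\,\mathrm{Reg}(z)\le O(R_0\log T)$.

**The exploiting distribution.** Exponential weights with gains $\hat f_t+\kappa\hat c_t$ gives
$$(1+\kappa)\,\mathrm{Reg}(x)\le\frac{\log N}\eta+\eta\kappa^2\Lambda T+\eta\sum_t\mathbb E\sum_S\frac{x_t(S)}{\pi_t(S)}.\tag{4}$$

A panel with the largest coarse score has $z_t$-weight at least $1/N$. Therefore
$$\frac\rho{\pi_t(S)}\le\frac1{z_t(S)}\le N+\frac{\max C_t-C_t(S)}G.$$
Since $(1+\kappa)C_t=M_t+(C_t-F_t)$, we also have
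$$\max C_t-C_t(S)\le\max M_t-M_t(S)+2\|C_t-F_t\|_\infty.$$

Now $\eta(\max M_t-M_t(S))\le\log(1/x_t(S))$, so the $x_t$-average of $\max M_t-M_t(S)$ is at most $(\log N)/\eta$. Each coordinate of $C_t-F_t$ is a martingale with second moment at most $2\Lambda T=2G^2$. Hence $\mathbb E\|C_t-F_t\|_\infty\le G\sqrt{2N}$. Combining these bounds,
$$\mathbb E\sum_S\frac{x_t(S)}{\pi_t(S)}\le\frac1\rho\Bigl(N+N\rho\log N+2\sqrt{2N}\Bigr).$$

Finally, $\eta\kappa^2\Lambda T=36\rho^3T\le36R_0$. The right side of (4) is therefore $O(R_0\log N)$, and (3) proves the theorem. $\square$

### A.2 Proof of Theorem 5.2

Fix an expert $i$, a model and a target round $s$. If she is truthful in round $\tau$ and the panel is $S$, then $B_\tau=1$ with a probability $q_\tau(S)$ that does not depend on the past.

For $t<s$, let $V_t(C,F)$ be her probability of being selected in round $s$, given that the scores after round $t$ are $(C,F)$ and she is truthful afterwards. Define $d\in\mathbb R^{\mathcal P}$ by $d(S)=\mathbb 1\{i\in S\}$.

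**Lemma A.1.** *$V_t(C,F)$ is nondecreasing in $F(S)$ for every $S\ni i$. Moreover, $V_t(C+ad,F)$ is nondecreasing in $a$.*

We first deduce the theorem. Suppose that she is truthful after round $t$. In round $t$ we may even reveal to her the scores and the type of action taken.

If $i\notin S_t$, she has no influence in that round. Otherwise her report matters only through $B_t$. By Lemma A.1, the value $B_t=1$ is at least as good for her as $B_t=0$. By (1) and properness, truthful reporting maximizes $\Pr(B_t=1)$. Backward induction on $t$ shows that truthfulness is optimal among all strategies. $\square$

*Proof of Lemma A.1.* Condition on which rounds strictly between $t$ and $s$ are auditions, on who is auditioned, and on the resulting bits. The law of this information does not depend on $(C,F)$.

After conditioning, every $C_\tau$ and $\pi_\tau$ is a deterministic smooth function of $a$ and does not depend on $F$. The remaining rounds contribute independent increments $\xi_\tau$ to the fine scores. Writing $e_S$ for a coordinate vector,
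$$\xi_\tau=\frac{e_S}{\pi_\tau(S)}\quad\text{with probability}\quad\frac{\pi_\tau(S)q_\tau(S)}{1-\gamma},$$
and $\xi_\tau=0$ otherwise.

For $Z\in\mathbb R^{\mathcal P}$, let $x(S)\propto e^{\eta Z(S)}$ and $\phi(Z)=\sum_{S\ni i}x(S)$. Her conditional selection probability is
$$\frac\gamma k+\sum_{S\ni i}\pi_s(S)+(1-2\gamma-\rho)\,\mathbb E\,\phi(M),\qquad M=F+\sum_\tau\xi_\tau+\kappa C_s.\tag{5}$$

Let $D$ denote differentiation in the direction $d$. Direct calculation gives
$$\partial_S\phi=\eta x(S)(d(S)-\phi),\qquad \partial_S^2\phi=\eta(1-2x(S))\,\partial_S\phi,$$
$$\sum_S|\partial_S\phi|=2\eta\phi(1-\phi)=2D\phi.\tag{6}$$
In particular, $\partial_S\phi\ge0$ for $S\ni i$. This proves the first claim.

**Effect of $a$ on the probing rates.** Differentiating the normalization of $z$ gives
$$\frac{d\nu}{da}=\frac{\sum_Sz(S)^2d(S)}{\sum_Sz(S)^2}\in[0,1].$$
Hence $z(S)$ is nonincreasing in $a$ for every $S\not\ni i$, so the second term of (5) is nondecreasing.

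The same formula gives $\bigl|\frac d{da}\frac1{z(S)}\bigr|\le1/G$. The map $w\mapsto1/(\rho/w+\gamma/N)$ is $(1/\rho)$-Lipschitz for $w>0$. Thus
$$\Bigl|\frac d{da}\frac1{\pi_\tau(S)}\Bigr|\le\frac1{\rho G}.\tag{7}$$

**Effect of $a$ on exploitation.** The expectation $\mathbb E\,\phi(M)$ is a finite sum. By the product rule, its derivative is $\kappa\,\mathbb E\,D\phi(M)$ plus one term for each $\tau$, which accounts for the change in the law of $\xi_\tau$.

To bound that term, fix $Z=M-\xi_\tau$, which is independent of $\xi_\tau$. Then
$$\mathbb E_{\xi_\tau}\phi(Z+\xi_\tau)=\phi(Z)+\frac1{1-\gamma}\sum_Sq_\tau(S)\,Q_S\!\left(\frac1{\pi_\tau(S)}\right),$$
where
$$Q_S(y)=\frac{\phi(Z+ye_S)-\phi(Z)}y=\int_0^1\partial_S\phi(Z+\lambda ye_S)\,d\lambda.$$

By (6), $|\partial_S^2\phi|\le\eta|\partial_S\phi|$. For $0\le y\le\Lambda$ it follows that $|\partial_S\phi(Z+ye_S)|\le e^{\eta\Lambda}|\partial_S\phi(Z)|\le e\,|\partial_S\phi(Z)|$. Consequently
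$$|Q_S'(y)|\le\frac{e\eta}2\,|\partial_S\phi(Z)|.$$
By (6) and (7), the term for round $\tau$ has absolute value at most
$$\frac{e\eta}{(1-\gamma)\rho G}\,\mathbb E\,D\phi(Z).$$

We have $D\phi\ge0$ and $\Pr(\xi_\tau=0)\ge\frac{1-2\gamma-\rho}{1-\gamma}\ge\frac1{2(1-\gamma)}$. Therefore $\mathbb E\,D\phi(Z)\le2(1-\gamma)\,\mathbb E\,D\phi(M)$. Summing over at most $T$ rounds,
$$\frac d{da}\mathbb E\,\phi(M)\ge\Bigl(\kappa-\frac{2e\eta T}{\rho G}\Bigr)\mathbb E\,D\phi(M)=(6-2e)\,\rho\,\mathbb E\,D\phi(M)\ge0.$$
Averaging over the auditions completes the proof. $\square$

## B Proof of the Lower Bound

Fix a $\zeta$-sabotage-proof learner with worst-case regret $R$. Set
$$\bar R=1+\frac{mR}g,\qquad J=\lfloor\log_2T\rfloor,\qquad \varepsilon=\frac1{16J},$$
$$\Delta=\frac{\varepsilon}{32m\sqrt{\bar R}},\qquad n=\frac{\bar R}{\varepsilon\Delta},\qquad \delta=\frac\varepsilon{\sqrt{8mn}}.$$
Then $\zeta\le\varepsilon$ and $\delta\le\Delta\le1/(32m)$.

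### B.1 The Environments

Rounds are independent, and $r_t$ is a fair coin. Independently of $r_t$, at most one expert is *informed*, and this is expert $i$ with probability $\theta_{t,i}$. The informed expert has belief $r_t$, and all others have belief $1/2$.

Suppose that everyone except expert $i$ is truthful. Conditionally on her own belief sequence, the environment is then a model in the sense of Section 3. Averaging over that sequence shows that Definition 3.2 applies to the environment.

Let $\theta_0=1/(4m)$. Given parameters $|u_t|,|v_t|\le\Delta$, put
$$\theta_{t,1}=\theta_0-\frac{u_t}2,\qquad \theta_{t,2}=\theta_0+\frac{u_t}2+v_t,\qquad \theta_{t,3}=\theta_0+\frac{u_t}2-v_t.$$
Experts $4,\dots,m+1$, if any, have $\theta_{t,i}=2\theta_0$. All remaining experts have $\theta_{t,i}=0$. The total is less than $1/2$.

Write $\theta_t(S)=\sum_{i\in S}\theta_{t,i}$ and $\beta=(2m-2)\theta_0$. For $j=1,2,3$, let $P_j=[m+1]\setminus\{j\}$. Then
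$$\theta_t(P_1)=\beta+u_t,\qquad \theta_t(P_2)=\beta-v_t,\qquad \theta_t(P_3)=\beta+v_t.\tag{8}$$
Call every other feasible panel *irregular*. Changing either $u_t$ or $v_t$ by $y$ changes any $\theta_t(S)$ by at most $|y|$. Thus every irregular panel satisfies
$$\theta_t(S)\le\beta-\theta_0+2\Delta\le\beta-\frac1{8m}.\tag{9}$$

The mean utility of $S$ is $g\,\theta_t(S)/m$ plus a nonnegative multiple of $|S|$. Hence, in every such environment and for each $j$,
$$\mathbb E\sum_t\bigl(\theta_t(P_j)-\theta_t(S_t)\bigr)\le\bar R.\tag{10}$$

Let $Y_t$ indicate that some panel member reports $r_t$. The utility is a function of $(S_t,r_t,Y_t)$, so we may assume that the learner observes $(r_t,Y_t)$. Under truthful reporting, $Y_t$ is $\mathrm{Bern}(\theta_t(S_t))$ and independent of $r_t$.

Whenever two Bernoulli parameters compared below differ, both lie in $[\theta_0/2,1/2]$. In that range,
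$$\mathrm{KL}\bigl(\mathrm{Bern}(p)\,\|\,\mathrm{Bern}(q)\bigr)\le\frac{(p-q)^2}{q(1-q)}\le16m(p-q)^2.$$
The chain rule and Pinsker's inequality then give the following standard bound.

**Fact B.1.** *Suppose that the Bernoulli parameters of two feedback processes differ by at most $y$ for every round and panel. Suppose that, under one of the processes, the learner plays a panel whose parameters differ in at most $K$ rounds in expectation. Then the two laws of $(S_1,\dots,S_T)$ have total variation distance at most $y\sqrt{8mK}$.*

### B.2 One Window Has Little Influence

Fix a sign $\sigma\in\{\pm1\}$. Define the low environment $L_\tau$ by
$$u_t=-\Delta,\qquad v_t=\sigma\delta\,\mathbb 1\{t\ge\tau\}.$$
Let $P^*=P_3$ if $\sigma=1$, and $P^*=P_2$ otherwise. This panel is optimal in every round of $L_\tau$.

Consider adjacent windows $I=[\tau,\tau+W)$ and $I'=[\tau+W,\tau+2W)$ within $[T]$. For an environment $E$, put
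$$a_j(E)=\frac1W\sum_{s\in I'}\Pr\nolimits_E(j\in S_s).$$

**Lemma B.2.** $|a_2(L_\tau)-a_2(L_{\tau+W})|\le8\varepsilon$.

*Proof.* The two environments differ only on $I$, and by at most $\delta$. If $W\le n$, Fact B.1 bounds the difference by $\delta\sqrt{8mn}=\varepsilon$. Assume from now on that $W>n$.

For $\tau'\in\{\tau,\tau+W\}$, define the high environment $H_{\tau'}$. It has the same $v_t$ as $L_{\tau'}$, and
$$u_t=0\ \text{ before }I,\qquad u_t=\varepsilon\Delta\ \text{ on }I,\qquad u_t=-\Delta\ \text{ after }I.$$
In Steps 1 and 2 we abbreviate $H=H_{\tau'}$ and $L=L_{\tau'}$.

*Step 1: sabotage.* Let $j\in\{2,3\}$, and consider the following strategy of expert $j$ in $H$. When the panel is $P_1$ and she is informed, she reports $1/2$ with probability $(u_t+\Delta)/\theta_{t,j}\in[0,1]$. In all other cases she is truthful.

Under this strategy, $Y_t$ remains independent of $r_t$, and its parameter on $P_1$ becomes $\beta-\Delta$. By (8), the feedback agrees with that of $L$ on $P_1,P_2,P_3$. On irregular panels the parameters differ by at most $2\Delta$.

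By (9) and (10), the learner plays irregular panels at most $8m\bar R$ times in expectation under $L$. Fact B.1 bounds the total variation distance by $16m\Delta\sqrt{\bar R}\le\varepsilon$. Applying Definition 3.2 to each $s\in I'$ gives
$$a_j(H)\ge a_j(L)-2\varepsilon\qquad(j=2,3).\tag{11}$$

*Step 2: experts 2 and 3 share one seat.* In $H$, the gap $\theta_t(P^*)-\theta_t(S)$ is nonnegative outside $I$ and at least $-\varepsilon\Delta$ on $I$. On $I'$, it is at least $\Delta$ unless $S\in\{P_2,P_3\}$.

By (10), the expected fraction of $I'$ spent outside $\{P_2,P_3\}$ is therefore at most
$$\frac{\bar R+\varepsilon\Delta W}{\Delta W}\le2\varepsilon$$
in $H$. The same argument bounds it by $\bar R/(\Delta W)\le\varepsilon$ in $L$.

Each of $P_2$ and $P_3$ contains exactly one of experts 2 and 3. Hence
$$a_2(H)+a_3(H)\le1+2\varepsilon,\qquad a_2(L)+a_3(L)\ge1-\varepsilon.$$
Together with (11), these inequalities give
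$$-2\varepsilon\le a_2(H_{\tau'})-a_2(L_{\tau'})\le5\varepsilon.\tag{12}$$

*Step 3: the high environments are hard to distinguish.* The feedback parameters of $H_\tau$ and $H_{\tau+W}$ differ only on $I$, only for panels other than $P_1$, and by at most $\delta$.

Consider the environment that agrees with $H_{\tau+W}$ until the end of $I$ and has $u_t=v_t=0$ afterwards. There $P_1$ is optimal in every round, with a margin of at least $\varepsilon\Delta$ on $I$. By (10), the expected number of rounds of $I$ with $S_t\ne P_1$ is at most $\bar R/(\varepsilon\Delta)=n$.

This count does not depend on later rounds, so the same bound holds in $H_{\tau+W}$. Fact B.1 now yields
$$|a_2(H_\tau)-a_2(H_{\tau+W})|\le\varepsilon.$$
Combining this with (12) for both values of $\tau'$ proves the lemma. $\square$

### B.3 Proof of Theorem 5.3

For $s\in[2^J]$, let $\tau_j(s)$ be the first round of the dyadic block of length $2^j$ that contains $s$. Thus $\tau_0(s)=s$ and $\tau_J(s)=1$. Define
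$$A_j^\sigma=2^{-J}\sum_{s=1}^{2^J}\Pr\nolimits_{L_{\tau_j(s)}}(2\in S_s).$$

Split a dyadic block of length $2^{j+1}$ into its halves $I=[\tau,\tau+W)$ and $I'$, where $W=2^j$. For $s\in I$ we have $\tau_{j+1}(s)=\tau_j(s)$. For $s\in I'$ we have $\tau_{j+1}(s)=\tau$ and $\tau_j(s)=\tau+W$. Lemma B.2 therefore gives
$$|A_{j+1}^\sigma-A_j^\sigma|\le4\varepsilon.$$

In $L_s$, the sign has no effect before round $s$. Hence $A_0^+=A_0^-$, and
$$A_J^+-A_J^-\le8J\varepsilon=\tfrac12.$$

On the other hand, $P^*$ has margin at least $\delta$ in every round of $L_1$. It contains expert 2 exactly when $\sigma=1$. By (10),
$$A_J^+-A_J^-\ge1-\frac{2\bar R}{\delta\,2^J}.$$

It follows that $\bar R\ge\delta2^J/4\ge\delta T/8$. Since $\delta^2=\varepsilon^3\Delta/(8m\bar R)$, we obtain
$$\bar R^{\,3}\ge\frac{\varepsilon^3\Delta T^2}{512\,m}.\tag{13}$$
Substituting the value of $\Delta$ gives $\bar R^{\,7/2}\ge\varepsilon^4T^2/(2^{14}m^2)$. The theorem follows from $R=g(\bar R-1)/m$. $\square$

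## C Proof for Submodular Utilities

**Upper bound.** Let $\gamma=(N\log N/T)^{1/3}$ and $\eta=\gamma^2/N$. If $\gamma\ge1$, a fixed panel meets the bound. Otherwise, probe each $S\in\mathcal P$ with probability $\gamma/N$, updating $F$ as in Algorithm 1. With the remaining probability, play $S\sim x_t\propto e^{\eta F}$.

The exponential weights inequality bounds the regret by
$$\gamma T+\frac{\log N}\eta+\frac{\eta TN}\gamma=3\gamma T.$$

The probing rates are constant. By (6), a successful probe can only raise each member's future selection probabilities. Under (2), truthful reporting maximizes the probability of success. The backward induction of Appendix A.2 shows that the learner is sabotage-proof.

**Lower bound.** We repeat Appendix B with
$$\bar R=1+\frac{3mR}g,\qquad \Delta=\frac1{32m},$$
keeping the formulas for $\varepsilon$, $n$ and $\delta$. Again $\delta\le\Delta$.

Only the implementation of $u_t$ changes. The probabilities of being informed are always those corresponding to $u_t=-\Delta$. In addition, a round is *lucky* with probability $u_t+\Delta$. This event is independent of $r_t$ and disjoint from the event that someone is informed. Set
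$$h_t(S)=\psi(|S|)+\frac{\ell(1/2,r_t)-\ell(r_t,r_t)}m\,\mathbb 1\{\text{round }t\text{ is lucky and }S=P_1\}.$$
Here $\psi(0)=0$, and
$$\psi(j)-\psi(j-1)=\begin{cases}2/m,&j<m,\\ 1/m,&j\in\{m,m+1\},\\ 0,&j>m+1.\end{cases}$$

The added term lies in $[0,1/m]$ and affects a single set of size $m$. It preserves monotonicity because $\psi(m+1)-\psi(m)=1/m$. It can tighten the submodularity inequality
$$h_t(A\cup\{i\})+h_t(A\cup\{j\})\ge h_t(A)+h_t(A\cup\{i,j\})$$
only when $|A|\in\{m-2,m\}$. In both cases $\psi$ provides slack $1/m$. Hence $h_t$ is monotone and submodular, with values in $[0,2]$.

Let $Y_t=1$ if a member reports $r_t$, or if the round is lucky and $S_t=P_1$. The utility is again a function of $(S_t,r_t,Y_t)$. Write $\theta_t(S)$ for the parameter of $Y_t$ under truthful reporting. Then (8), (9), (10) and Fact B.1 hold unchanged.

The parameters of irregular panels no longer depend on $u_t$. The total variation distance in Step 1 of Lemma B.2 is therefore zero. That step was the only one requiring $\Delta$ to be smaller than $1/(32m)$.

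Thus (13) holds with the new $\Delta$, giving $\bar R^{\,3}\ge\varepsilon^3T^2/(2^{14}m^2)$. Since $R=g(\bar R-1)/(3m)$, Theorem 6.1 follows. $\square$
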